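\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{On TD(0) with function approximation: A short proof of the concentration bounds through pathwise stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(1/\sqrt n)$ bounds, in expectation and with high probability, that Korda and Prashanth stated for the last iterate of TD(0) with linear function approximation. We keep their unprojected algorithm, their Markovian sampling and their entire range of step sizes. The proof rests on a deterministic inequality which shows that the iterates are $O(\sqrt{\ln n})$ on every trajectory. One moment recursion, applied twice, then gives both bounds. The original statement is false as printed, and we prove a corrected one. For finite state spaces only the constants change, and the tail is sub-Gaussian at every confidence level. For infinite state spaces we also add a moment condition to the expectation bound and a higher-order term to the tail bound. Three examples show why these corrections are needed.
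\end{abstract}

\section{Introduction}
A basic task in reinforcement learning is to evaluate a fixed policy in a Markov decision process (MDP) from one observed trajectory $s_0,s_1,\dots$. When there are many states, the value of a state $s$ is approximated by $\theta\tr\phi(s)$, for a given feature map $\phi$ with values in $\R^d$. Write $\phi_n=\phi(s_n)$, let $r_n$ be the reward at time $n$, and let $\beta\in(0,1)$ be the discount factor. With step sizes $\gamma_n$, the TD(0) algorithm is
\begin{equation}\label{eq:td}
\theta_{n+1}=\theta_n+\gamma_n\big(r_n+\beta\phi_{n+1}\tr\theta_n-\phi_n\tr\theta_n\big)\phi_n .
\end{equation}

\paragraph{Convergence of TD(0).}
Tsitsiklis and Van Roy \cite{TVR} proved that $\theta_n$ tends almost surely to a limit $\theta^*$. The main theorem of Korda and Prashanth \cite[Theorem 1]{KP} concerns the step sizes $\gamma_n=c_0c/(c+n)$. It asserts that $\|\theta_n-\theta^*\|$ is $O(1/\sqrt n)$ in expectation, and $O\big((1+\sqrt{\ln(1/\delta)})/\sqrt n\big)$ with probability $1-\delta$. Lakshminarayanan and Szepesv\'ari \cite{LS} found serious problems in that paper and concluded that its claims, if true, would need new proofs.

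\paragraph{This work.}
The main obstacle is a circularity. The noise in \eqref{eq:td} grows with $\|\theta_n\|$, and a bound on $\|\theta_n\|$ seems to require control of the noise. We show that the second step needs no probability. A single update can push $\theta_n$ outwards, through the term containing $\phi_{n+1}$. But the next update starts from the state $s_{n+1}$, and its inward pull compensates. Once this is known, the Markov noise can be treated as if the algorithm were projected.

\paragraph{Contributions.}
\begin{enumerate}
\item[\bf(1)] \textbf{\textit{One proof for both bounds.}} Sections \ref{sec:path}--\ref{sec:rates} contain the complete argument. It uses no mixing-time windows, stopping times, good events, auxiliary projected iterates, exponential supermartingales or products of random matrices.
\item[\bf(2)] \textbf{\textit{All confidence levels.}} For finite state spaces, the same deterministic inequality bounds the iterates by a constant (Section \ref{sec:finite}). This extra step matters only when $\ln(1/\delta)$ exceeds about $n/\ln n$.
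\item[\bf(3)] \textbf{\textit{Corrections.}} The printed statement cannot be proved. Section \ref{sec:examples} gives a counterexample for each of the three points at which we correct it.
\end{enumerate}
We do not treat the averaged and centered algorithms of \cite{KP}.

\paragraph{Related work.}
Mean-square bounds under Markovian sampling were proved with a projection in \cite{BRS} and without one in \cite{SY}. The simplest treatment we know is Mitra's \cite{Mitra}. It proves boundedness in expectation by induction, comparing each iterate with the one a mixing time earlier. It needs a step size that is small in terms of the mixing time, and it gives no exponential tail. Haque and Maguluri \cite{HM} obtain mean-square bounds through the Poisson equation. Durmus et al.\ \cite{DMNSW} obtain higher moments from the stability of random matrix products.

For tails, Chandak and Borkar \cite{CB} give a bound from a late starting time, which involves the probability of a large error at that time. They note that the iterates were not known to be bounded by a constant. Chen, Maguluri and Zubeldia \cite{CMZ} show that sub-Gaussian tails are impossible for general stochastic approximation with multiplicative noise. The closest result to ours is that of Agrawal, Maguluri and Zubeldia \cite{AMZ}, who allow finite-state Markov noise and step sizes independent of $\delta$. They use the moment generating function of a corrected Lyapunov function and an auxiliary projected algorithm. When single updates can expand, as they can in \eqref{eq:td}, their bound has a higher power of $\ln(1/\delta)$. Chandak \cite{Chandak} gives an elementary induction over good events for martingale noise, and Lee and Orabona \cite{LO} give a self-bounding induction for averaged TD(0). The main tail bounds of these last two papers use step sizes that depend on $\delta$. The results in this paragraph are uniform in time, and several cover nonlinear schemes. Ours, like \cite{KP}, concern TD(0) at each fixed $n$.

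Several of our tools are borrowed. The Poisson correction is classical \cite{BMP}, and Lemma \ref{lem:smooth} is a known smoothness inequality \cite{Pinelis,Rio}. Improving a worst-case bound by feeding it back into the analysis is the bootstrapping idea of \cite{CMZ}. Lemma \ref{lem:energy} is in the spirit of Schapire and Warmuth \cite{SW}, who proved loss bounds for a variant of TD($\lambda$) on arbitrary sequences. Proposition \ref{prop:finite} is an analogue for TD(0) of the perceptron cycling theorem \cite{BL} and of Meshulam's theorem on products of projections \cite{Meshulam,BT}. What we add is the use of a deterministic inequality in place of the probabilistic stability arguments above.

\section{TD(0) with Linear Approximation}
The policy induces a Markov chain $(s_n)$ on a finite or countable set $\St$, with rewards $r_n=r(s_n)$. We fix $s_0$ and $\theta_0$. Then $\theta_n$ is measurable with respect to $\F_n=\sigma(s_0,\dots,s_n)$. Let $\E_\Psi$ denote expectation for the chain started from its stationary distribution $\Psi$. The limit $\theta^*$ is defined by
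\[
A\theta^*=b,\qquad A=\E_\Psi\big[\phi_0(\phi_0-\beta\phi_1)\tr\big],\qquad b=\E_\Psi[r_0\phi_0],
\]
and we put $z_n=\theta_n-\theta^*$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p=(\E\|X\|^p)^{1/p}$.

\section{Concentration bounds for TD(0)}
\subsection{Assumptions}
\begin{enumerate}
\item[\bf(A1)] \textbf{\textit{Ergodicity}}: The chain is irreducible, aperiodic and positive recurrent.
\item[\bf(A2)] \textbf{\textit{Bounded rewards}}: $|r(s)|\le1$ for every $s$.
\item[\bf(A3)] \textbf{\textit{Linear independence}}: The least eigenvalue $\mu$ of $\E_\Psi[\phi_0\phi_0\tr]$ is positive.
\item[\bf(A4)] \textbf{\textit{Bounded features}}: $\|\phi(s)\|\le1$ for every $s$.
\item[\bf(A5)] \textbf{\textit{Step sizes}}: With $\lambda:=\mu(1-\beta)$ and $\kappa:=c_0c$,
\[
\gamma_n=\frac{\kappa}{n+c},\qquad 0<c_0<\frac{\lambda}{2(1+\beta)^2},\qquad a:=\lambda\kappa>1 .
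\]
\item[\bf(A6)] \textbf{\textit{Mixing}}: There is a function $B:\St\to[1,\infty)$ such that
\[
\sum_{\tau\ge0}\big\|\E[Y_\tau\mid s_0=s]-\E_\Psi Y_\tau\big\|\le B(s)\qquad(s\in\St)
\]
for each of $Y_\tau=r_\tau\phi_\tau$, $Y_\tau=\phi_\tau\phi_\tau\tr$ and $Y_\tau=\phi_\tau\phi_{\tau+1}\tr$.
\item[\bf(A6$'$)] \textbf{\textit{Uniform mixing}}: (A6) holds with a bounded function $B$.
\end{enumerate}
Here (A5) is exactly the step-size condition of \cite[Theorem 1]{KP}. The mixing sums in \cite{KP} carry weights that are at least $1$ and grow at most polynomially in $\tau$. We do not need these weights. Taking $B\ge1$ is only a normalization. Set
\[
B_q:=\sup_{k\ge0}\|B(s_k)\|_q .
\]
Under (A6$'$) we have $B_q\le\sup_sB(s)$ for all $q$. If $\St$ is finite, then (A1) implies (A6$'$), because the chain mixes geometrically.

\subsection{Main result}
For $p\ge2$, define
\begin{gather*}
D:=1+\|\theta^*\|+\|z_0\|,\qquad
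R_n:=\Big(1+2\|\theta_0\|^2+\frac4{1-\beta}\sum_{k<n}\gamma_k\Big)^{1/2}=O\big(\sqrt{\ln(n+c)}\big),\\
\sigma_p:=50\,\kappa B_{2p}\sqrt{\frac p{a-1}},\qquad
K(n,p):=\sigma_pD+\frac{2c\|z_0\|+\sigma_p^2R_n}{\sqrt{n+c}} .
\end{gather*}

\begin{theorem}\label{thm:main}
Assume (A1)--(A6). Let $n\ge0$, $\delta\in(0,1)$ and $L:=\max\{2,\ln(1/\delta)\}$.
\begin{enumerate}
\item[(i)] If $B_4<\infty$, then with $K_1(n):=K(n,2)$,
\[
\E\|\theta_n-\theta^*\|\le\frac{K_1(n)}{\sqrt{n+c}} .
\]
\item[(ii)] Under (A6$'$), with $K_2(n):=e\,K(n,L)$,
\[
\Prob\Big(\|\theta_n-\theta^*\|\le\frac{K_2(n)}{\sqrt{n+c}}\Big)\ge1-\delta .
\]
\item[(iii)] If in addition $\phi$ takes finitely many values, then (ii) also holds with
\[
K_2(n):=e\big(\sqrt{2c}\,\|z_0\|+\sigma_LR\big),
\]
where the constant $R$, given in Proposition \ref{prop:finite}, depends on neither $n$ nor $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
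See Sections \ref{sec:rates} and \ref{sec:finite}.
\end{proof}

\begin{remark}[Rates]
Both $K_1(n)$ and $K_2(n)$ are bounded in $n$, so the rate is $1/\sqrt n$ with no logarithmic loss. In (ii), $K_2(n)=O(\sqrt L)$ uniformly over $L\le(n+c)/\ln(n+c)$. In (iii) this holds for all $L$. Thus, for finite $\St$, both bounds of \cite{KP} hold under the original hypotheses, for all $n$ and $\delta$, with new constants. The leading term $\sigma_pD$ retains the factor $\kappa/\sqrt{a-1}$ of the printed constants and has no explicit dependence on $d$.
\end{remark}

\begin{remark}[Differences from the printed statement]
There are three.
\begin{enumerate}
\item[(a)] Our constants differ from the printed ones, and we do not claim that they are smaller. The printed ones fail even for a chain with one state (Example 1).
\item[(b)] Part (i) assumes $B_4<\infty$. Under (A6) alone the rate itself is false (Example 2). The mixing assumption of \cite{TVR}, on which (A6) was modelled, also requires $\sup_k\E B(s_k)^q\le\nu_qB(s_0)^q$ for each $q>1$, with constants $\nu_q$. This clause, omitted in \cite{KP}, gives $B_4\le\nu_4^{1/4}B(s_0)$.
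\item[(c)] The bound in (ii) has a term of order $L\sqrt{\ln n}/n$. With infinitely many feature vectors, a purely sub-Gaussian bound for all $\delta$ is false (Example 3).
\end{enumerate}
\end{remark}

\section{Convergence proofs}
Put $\eta:=(1-\beta)/2$. Since $\mu\le1$ by (A4), assumption (A5) gives
\begin{equation}\label{eq:steps}
\gamma_n\le c_0<\eta<\tfrac12,\qquad 1/c<\eta,\qquad 1<a<\kappa<c .
\end{equation}

\subsection{Pathwise bound}\label{sec:path}
\begin{lemma}\label{lem:energy}
Let $\theta_n$ follow \eqref{eq:td} with the step sizes (A5), arbitrary real numbers $r_n$ and arbitrary vectors $\phi_n$ of norm at most $1$. Put
\[
u_n:=\phi_n\tr\theta_n,\qquad \En_n:=\|\theta_n\|^2-(1-\eta)\gamma_nu_n^2 .
\]
Then $\frac12\|\theta_n\|^2\le\En_n\le\|\theta_n\|^2$ and
\begin{equation}\label{eq:energy}
\En_{n+1}\le\En_n+\gamma_n\big(r_n^2/\eta-\eta u_n^2\big).
\end{equation}
In particular, if $|r_k|\le1$ for all $k$, then $1+\|\theta_n\|^2\le R_n^2$.
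\end{lemma}
\begin{proof}
The first claim follows from $\gamma_n\le\frac12$. Let $\Delta_n=r_n+\beta\phi_{n+1}\tr\theta_n-u_n$, so that $\theta_{n+1}=\theta_n+\gamma_n\Delta_n\phi_n$. Then $|\phi_{n+1}\tr\theta_n-u_{n+1}|\le\gamma_n|\Delta_n|$. Since $\eta+\beta+\gamma_n\le1$, the Cauchy--Schwarz inequality gives
\[
(\Delta_n+u_n)^2\le\big(|r_n|+\beta|u_{n+1}|+\gamma_n|\Delta_n|\big)^2\le r_n^2/\eta+\beta u_{n+1}^2+\gamma_n\Delta_n^2 .
\]
Hence
\begin{align*}
\|\theta_{n+1}\|^2-\|\theta_n\|^2\le2\gamma_n\Delta_nu_n+\gamma_n^2\Delta_n^2
&=\gamma_n\big[(\Delta_n+u_n)^2-u_n^2-(1-\gamma_n)\Delta_n^2\big]\\
&\le\gamma_n\big[r_n^2/\eta+\beta u_{n+1}^2-u_n^2\big].
\end{align*}
This implies \eqref{eq:energy}, because $\beta\gamma_n\le\beta(1+1/c)\gamma_{n+1}\le(1-\eta)\gamma_{n+1}$. Summing \eqref{eq:energy} gives the last claim.
\end{proof}

\subsection{Moment bound}
The next lemma lets us handle every moment as we would the second.

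\begin{lemma}[\cite{Pinelis,Rio}]\label{lem:smooth}
If $p\ge2$ and $X,Y$ are random vectors in $L^p$ with $\E[Y\mid X]=0$, then
\[
\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2 .
\]
\end{lemma}
\begin{proof}
We may assume $\|X\|_p>0$. Let $f(t)=\E\|X+tY\|^p$. Jensen's inequality gives $f\ge f(0)>0$, so $f'(0)=0$. The Hessian of $v\mapsto\|v\|^p$ has norm at most $p(p-1)\|v\|^{p-2}$, so $f''\le p(p-1)f^{1-2/p}\|Y\|_p^2$ by H\"older's inequality. Thus $(f^{2/p})''\le\frac2pf^{2/p-1}f''\le2(p-1)\|Y\|_p^2$. Integrate twice.
\end{proof}

Write $t_k:=k+2c$, and let $x_k\in\R^{d+1}$ be $\theta_k$ with a last coordinate $1$ appended. By Lemma \ref{lem:energy}, $1\le\|x_k\|\le R_k$ on every trajectory.

\begin{proposition}\label{prop:moment}
Assume (A1)--(A6) and let $p\ge2$. Suppose that $\sqrt{t_k}\,\|B(s_j)x_k\|_p\le m<\infty$ for all $k\le n$ and $j\in\{k,k+1\}$. Then
\[
t_n\|z_n\|_p\le2c\|z_0\|+34\,\omega,\qquad\text{where }\ \omega:=\kappa m\sqrt{\frac p{a-1}} .
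\]
\end{proposition}
\begin{proof}
\textbf{Step 1: The mean update contracts.}
We have $\|A\|\le1+\beta$. By stationarity and Cauchy--Schwarz, $v\tr Av\ge(1-\beta)\E_\Psi(v\tr\phi_0)^2\ge\lambda\|v\|^2$. So $\|I-\gamma_kA\|^2\le1-2\lambda\gamma_k+(1+\beta)^2\gamma_k^2\le1$. Since $1+(1+\beta)^2\le\lambda/c_0$,
\begin{equation}\label{eq:contract}
(1+\gamma_k^2)\|I-\gamma_kA\|^2\le1-2\lambda\gamma_k+\frac{\lambda\gamma_k^2}{c_0}
=1-\frac{a(2k+c)}{(k+c)^2}\le1-\frac{2a}{t_k}.
\end{equation}

\noindent\textbf{Step 2: Correcting for the Markov noise.}
Consider the $d\times(d+1)$ matrices
\[
H_k:=\big[\,\phi_k(\beta\phi_{k+1}-\phi_k)\tr,\ r_k\phi_k\,\big],\qquad H:=[\,-A,\ b\,],\qquad G_k:=\sum_{j\ge k}\E[H_j-H\mid\F_k].
\]
Then $z_{k+1}=z_k+\gamma_kH_kx_k$ and $Hx_k=-Az_k$. Both $H_k$ and $H$ have norm at most $3$, and $\|G_k\|\le3B(s_k)$ by (A6). The matrix $M_k:=H_k-H+G_{k+1}-G_k$ satisfies $\E[M_k\mid\F_k]=0$, by the tower property and dominated convergence. Substitution shows that $y_k:=z_k+\gamma_kG_kx_k$ obeys
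\begin{gather*}
y_{k+1}=(I-\gamma_kA)y_k+\gamma_kM_kx_k+\rho_k,\\
\rho_k:=\gamma_k^2AG_kx_k+G_{k+1}(\gamma_{k+1}x_{k+1}-\gamma_kx_k).
\end{gather*}
Now $\|x_{k+1}-x_k\|\le3\gamma_k\|x_k\|$ and $\gamma_k-\gamma_{k+1}=\gamma_k\gamma_{k+1}/\kappa\le\gamma_k^2$. Hence $\|\gamma_{k+1}x_{k+1}-\gamma_kx_k\|\le4\gamma_k^2\|x_k\|$. As $B\ge1$, the hypothesis gives, for $k\le n$,
\begin{equation}\label{eq:sizes}
\|M_kx_k\|_p\le\frac{12m}{\sqrt{t_k}},\qquad
\|\rho_k\|_p\le\frac{18\gamma_k^2m}{\sqrt{t_k}},\qquad
t_k\|y_k-z_k\|_p\le\frac{6\kappa m}{\sqrt{2c}}\le3\omega .
\end{equation}
The last bound uses $t_k\gamma_k\le2\kappa$ and $a<c$.

\medskip
\noindent\textbf{Step 3: The recursion.}
Apply Lemma \ref{lem:smooth} to the first two terms of $y_{k+1}$, and the triangle inequality to $\rho_k$. Then square, using $(u+\gamma_kv)^2\le(1+\gamma_k^2)(u^2+v^2)$. By \eqref{eq:sizes} and \eqref{eq:contract},
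\begin{align*}
\|y_{k+1}\|_p^2&\le(1+\gamma_k^2)\Big(\|I-\gamma_kA\|^2\|y_k\|_p^2+\big(12^2(p-1)+18^2\big)\frac{\gamma_k^2m^2}{t_k}\Big)\\
&\le\Big(1-\frac{2a}{t_k}\Big)\|y_k\|_p^2+\frac{300\,p\,\gamma_k^2m^2}{t_k}.
\end{align*}
Let $\epsilon_k:=2(a-1)/t_k\in(0,1)$. We have $(1+1/t_k)^2(1-2a/t_k)\le1-\epsilon_k$ and $t_{k+1}\gamma_k\le\frac52\kappa$. Multiplying by $t_{k+1}^2$ therefore gives
\[
t_{k+1}^2\|y_{k+1}\|_p^2\le(1-\epsilon_k)\,t_k^2\|y_k\|_p^2+\epsilon_k(31\omega)^2 .
\]
The right side is a convex combination, so $t_n\|y_n\|_p\le\max\{t_0\|y_0\|_p,\,31\omega\}$. The last bound in \eqref{eq:sizes}, at $k=0$ and $k=n$, finishes the proof.
\end{proof}

\subsection{Derivation of rates: Proof of Theorem \ref{thm:main}(i) and (ii)}\label{sec:rates}
Let $p\ge2$ with $B_{2p}<\infty$. By Lemma \ref{lem:energy}, Proposition \ref{prop:moment} applies with exponent $2p$ and $m=B_{2p}R_n\sqrt{t_n}$. Since $34\sqrt2<50$, it gives
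\begin{equation}\label{eq:first}
\|z_n\|_{2p}\le\frac{2c\|z_0\|}{t_n}+\frac{\sigma_pR_n}{\sqrt{t_n}}\qquad\text{for all }n .
\end{equation}
Hence $\|x_k\|_{2p}\le D+\sigma_pR_k/\sqrt{t_k}$ for all $k$. By Cauchy--Schwarz, $\|B(s_j)x_k\|_p\le B_{2p}\|x_k\|_{2p}$. So the proposition applies again, with exponent $p$ and $m=B_{2p}(D\sqrt{t_n}+\sigma_pR_n)$, and gives
\[
\|z_n\|_p\le\frac{\sigma_pD}{\sqrt{t_n}}+\frac{2c\|z_0\|+\sigma_p^2R_n}{t_n}\le\frac{K(n,p)}{\sqrt{n+c}} .
\]
Taking $p=2$ proves (i). Taking $p=L$ proves (ii): by Markov's inequality, $\|z_n\|$ exceeds $e$ times the right side with probability at most $e^{-L}\le\delta$. \qed

\subsection{Finitely many features: Proof of Theorem \ref{thm:main}(iii)}\label{sec:finite}
By \eqref{eq:energy}, $\En_n$ can increase only when $|u_n|$ is small compared with the reward. We use this fact in all the quotients of $\R^d$ by spans of feature vectors at once.

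\begin{proposition}\label{prop:finite}
Assume (A1)--(A5), and suppose that $\phi$ takes finitely many values. Then there is a constant $R$ such that $\|x_n\|\le R$ for every $n$ and every sequence of states.
\end{proposition}
\begin{proof}
Let $\mathcal U$ be the finite family of subspaces spanned by sets of feature vectors, including $\{0\}$. For $U\in\mathcal U$, let $Q_U$ be the orthogonal projection onto $U^\perp$. Let $h>0$ be the least nonzero value of $\|Q_U\phi(s)\|$ over all $U$ and $s$.

The sequence $Q_U\theta_n$ follows \eqref{eq:td} with features $Q_U\phi_n$ and rewards
\[
r_n^U:=r_n+(\beta\phi_{n+1}-\phi_n)\tr(I-Q_U)\theta_n .
\]
Let $u_n^U$ and $\En_n^U$ be the corresponding quantities of Lemma \ref{lem:energy}. Since $\|\theta_{n+1}-\theta_n\|\le3\gamma_nR_n$,
\begin{equation}\label{eq:J}
\big|\En_{n+1}^U-\|Q_U\theta_n\|^2\big|\le7\gamma_nR_{n+1}^2\le J/2,\qquad J:=14\sup_k\gamma_kR_{k+1}^2<\infty .
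\end{equation}
Define
\[
C_0:=0,\qquad C_{j+1}:=C_j+J+\Big(\frac{1+2\sqrt{C_j+J}}{\eta h}\Big)^2,\qquad
F_n:=\max_{U\in\mathcal U}\big(\En_n^U+C_{\dim U}\big).
\]
We claim that $F_{n+1}\le F_n$. Let $U$ attain the maximum in $F_{n+1}$, and let $j=\dim U$. It suffices to show that $\En_{n+1}^U\le\En_n^U$.

If $\phi_n\in U$, then $Q_U\theta_{n+1}=Q_U\theta_n$ and $u_n^U=0$, so $\En_{n+1}^U\le\|Q_U\theta_n\|^2=\En_n^U$.

Suppose that $\phi_n\notin U$. By maximality and \eqref{eq:J},
\[
\|Q_W\theta_n\|^2+C_{\dim W}\le\|Q_U\theta_n\|^2+C_j+J\qquad(W\in\mathcal U).
\]
The choice $W=\{0\}$ gives $\|(I-Q_U)\theta_n\|^2\le C_j+J$, so $|r_n^U|\le1+2\sqrt{C_j+J}$. The choice $W=U+\R\phi_n$ gives
\[
\frac{(u_n^U)^2}{\|Q_U\phi_n\|^2}=\|Q_U\theta_n\|^2-\|Q_W\theta_n\|^2\ge C_{j+1}-C_j-J\ge\frac{(r_n^U)^2}{\eta^2h^2}.
\]
Thus $\eta|u_n^U|\ge|r_n^U|$, and \eqref{eq:energy} proves the claim.

It follows that $\frac12\|\theta_n\|^2\le F_n\le F_0\le\|\theta_0\|^2+C_d$. Take $R^2:=1+2\|\theta_0\|^2+2C_d$.
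\end{proof}

The derivation of \eqref{eq:first} now works with $R$ in place of $R_n$. With $p=L$ it gives
\[
\|z_n\|_L\le\|z_n\|_{2L}\le\frac{\sqrt{2c}\,\|z_0\|+\sigma_LR}{\sqrt{n+c}},
\]
and Markov's inequality proves (iii). \qed

\section{Counterexamples}\label{sec:examples}
These examples are not used in the proofs. In each of them $d=1$, (A1)--(A4) hold, and the step sizes are any that satisfy (A5). The terms of the mixing sums decay geometrically from each starting state, so the weighted form of (A6) in \cite{KP} holds too.

\paragraph{Example 1 (The printed constants).}
In our notation, the first constant in \cite[Theorem 1]{KP} is
\[
\Big(\frac{c(\|z_0\|+C)}{(n+c)^{a-1}}+\frac{(1+\|\theta^*\|)\kappa^2+C\kappa}{a-1}\Big)^{1/2}.
\]
Here $C$ is a multiple of the mixing bound at $s_0$, which is allowed there to be zero. The second constant adds a multiple of the uniform mixing bound. Take one state, with $\phi=1$ and $r=0$. Then $\theta^*=0$ and the mixing sums vanish. For fixed $n$ both constants grow like $|\theta_0|^{1/2}$, whereas
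\[
|\theta_n|=|\theta_0|\prod_{k<n}\big(1-(1-\beta)\gamma_k\big).
\]
So both printed bounds fail for large $|\theta_0|$.

\paragraph{Example 2 (Assumption (A6) alone).}
Let $\St=\{0,\pm2,\pm3,\dots\}$, $\phi\equiv1$ and $r(s)=\operatorname{sign}(s)$. Let $(q_k)_{k\ge2}$ be the probability distribution proportional to $k^{-9/4}$. From $0$ the chain moves to each of $\pm k$ with probability $q_k/2$. From $\pm k$ it returns to $0$ with probability $1/k$, and otherwise stays. It is positive recurrent because $\sum kq_k<\infty$. By symmetry, $\theta^*=0$ and
\[
\E[r_\tau\mid s_0=0]=0,\qquad \E[r_\tau\mid s_0=\pm k]=\pm(1-1/k)^\tau .
\]
So (A6) holds.

Start from $s_0=0$ and $\theta_0=0$. Then $\theta_{2n}=\sum_{j<2n}w_jr_j$, where
\[
w_j=\gamma_j\prod_{j<i<2n}\Big(1-\frac a{i+c}\Big)>0,\qquad
\sum_{n\le j<2n}w_j\longrightarrow\frac{1-2^{-a}}{1-\beta}.
\]
Let $\Omega_n$ be the event $s_n=\dots=s_{2n}\ne0$, which is determined by the sequence $(|s_j|)$. Given that sequence, the signs of the excursions from $0$ are independent and symmetric. Averaging over the sign of the excursion that covers $[n,2n]$ gives $\E|\theta_{2n}|\ge\Prob(\Omega_n)\sum_{n\le j<2n}w_j$. Splitting according to the last visit to $0$ before time $n$ gives
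\[
\Prob(\Omega_n)\ge\sum_{j<n}\Prob(s_j=0)\sum_{k\ge2n}q_k(1-1/k)^{2n}
\ge\frac14\sum_{j<n}\Prob(s_j=0)\sum_{k\ge2n}q_k .
\]
The last two sums have orders $n$ and $n^{-5/4}$. So $\E|\theta_{2n}-\theta^*|$ is at least a constant times $n^{-1/4}$.

\paragraph{Example 3 (Very small $\delta$).}
Let $\St=\{1,2,\dots\}$, $\phi(k)=1/k$ and $r\equiv1$. At each step the chain stays with probability $\frac12$, and is otherwise redrawn from $\Psi(k)=2^{-k}$. After $\tau$ steps it is within $2^{-\tau}$ of $\Psi$ in total variation, so (A6$'$) holds, also in its weighted form.

Start from $s_0=1$ and $\theta_0=0$. For large $n$, let $k=\lceil\sqrt{\ln n}\,\rceil$. The event $s_1=\dots=s_n=k$ has probability at least $2^{-n-k}>4^{-n}$. On this event $\theta_1=\gamma_0>0$ and
\[
\frac k{1-\beta}-\theta_n=\Big(\frac k{1-\beta}-\theta_1\Big)\prod_{j=1}^{n-1}\Big(1-\frac{(1-\beta)\gamma_j}{k^2}\Big).
\]
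The product tends to $e^{-(1-\beta)\kappa}<1/e$. Hence $\Prob\big(\theta_n\ge\frac12\sqrt{\ln n}\big)>4^{-n}$ for large $n$. At $\delta=4^{-n}$, any bound of order $(1+\sqrt{\ln(1/\delta)})/\sqrt{n+c}$ stays bounded as $n\to\infty$, and so it is false. At the same $\delta$, Theorem \ref{thm:main}(ii) gives $O(\sqrt{\ln n})$, which is the correct order.

\section{Conclusions}
Along a single trajectory, TD(0) is stable for an algebraic reason: consecutive transitions share a state. This separates stability from mixing, and one moment recursion then yields both finite-time bounds. The step sizes are those of \cite{KP}. They require a lower bound on $\mu$, but no knowledge of the mixing time or of the confidence level.

\end{document}
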